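\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title[Lower bounds for the intercept of an AR(1) model]{Lower bounds for the intercept of an AR(1) model driven by a long memory Gaussian noise, and noises that beat the rate $n^{1-H}$}
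\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the intercept of a stable AR(1) model can be estimated when the stationary Gaussian noise has a known covariance $R(k)\sim k^{2H-2}$, $\frac12<H<1$. The moment estimator has rate $n^{1-H}$. We prove that no such noise allows a gain of a power of $n$, while any prescribed gain $n^{o(1)}$ is achieved for some purely nondeterministic noise. The possible gain is governed by the remainder in the covariance asymptotics. For nondeterministic noises with relative remainder $o((\log k)^{1/2-H})$, the minimax risk obeys Adenstedt's formula, so the asymptotic variance of the moment estimator can be lowered by less than two percent. With $O$ in place of $o$, its efficiency can be arbitrarily small. We also find the thresholds for arbitrary noises and for noises whose spectral density is bounded below.
\end{abstract}
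\maketitle

\section{Introduction}\label{S1}
Let $\xi=(\xi_t,t\in\mathbb Z)$ be a centered stationary Gaussian sequence with known covariance $R(k)=E(\xi_0\xi_k)$. We observe $X_1,\dots,X_n$, where
\begin{equation}\label{AR1}
X_t=\alpha+\theta X_{t-1}+\xi_t,\qquad X_0=0,
\end{equation}
and $\alpha\in\R$ and $\theta\in(0,1)$ are unknown. For $\alpha=0$, the maximum likelihood estimator of $\theta$ was studied in \cite{BCK} and a moment estimator in \cite{CTL}. Lu \cite{Lu} added the intercept and worked under the following assumption, in which we have scaled the leading constant to one.

\begin{hyp}\label{hyp}
For some $H\in(\frac12,1)$ we have $R(k)\sim k^{2H-2}$ as $k\to\infty$.
\end{hyp}

Put $f(\theta)=\sum_{j,l\ge0}\theta^{j+l}R(j-l)$. Lu estimates $\theta$ by equating $f(\hat\theta_n)$ with the sample variance, sets $\hat\alpha_n=(1-\hat\theta_n)\bar X$, and shows for $H<\frac34$ that
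\begin{equation}\label{LuCLT}
n^{1-H}(\hat\alpha_n-\alpha)\xrightarrow{law}\mathcal N(0,\sigma_1^2),\qquad \sigma_1^2=\frac1{H(2H-1)}.
\end{equation}
In this paper we determine how far \eqref{LuCLT} can be improved. The benchmark is
\begin{equation}\label{vn}
v_n=\min\Big\{\Var\Big(\sum_{t=1}^na_t\xi_t\Big):\ \sum_{t=1}^na_t=1\Big\},\qquad e_n=\frac{v_n}{\sigma_1^2n^{2H-2}}.
\end{equation}
Indeed, $v_n$ is the minimax quadratic risk for $\alpha$ over all estimators, linear or not, when $\theta$ is known (Proposition~\ref{minimax}). So $e_n$ measures the efficiency of \eqref{LuCLT}. Equal weights give $\limsup e_n\le1$.

The known results on $v_n$ start from the spectral density $h$. If $h$ is the fractional ARIMA$(0,H-\frac12,0)$ density times a positive continuous function, Adenstedt \cite{Ad} proved that $e_n$ tends to
\begin{equation}\label{eH}
e_H=\frac{2H\,\Gamma(H+\frac12)\Gamma(3-2H)}{\Gamma(\frac32-H)},
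\end{equation}
and $e_H>0.98$ for $\frac12<H<1$ \cite{ST}. Extensions are surveyed in \cite{Gi}. Takabatake, Yu and Zhang \cite{TYZ} obtain the corresponding local asymptotic minimax bound in smooth parametric families with $h(\lambda)\sim c|\lambda|^{1-2H}$. The quantity $v_n$ is also a Christoffel function, and its asymptotics for power type weights are given in great generality in \cite{DT}.

Hypothesis~\ref{hyp} is described in \cite{Lu} as equivalent to $h(\lambda)\sim c|\lambda|^{1-2H}$. This equivalence needs extra regularity (see \cite{Gu}), so the results just quoted do not cover Hypothesis~\ref{hyp}. We will see that their conclusion can fail under it, even at the level of the rate. What matters is the size of the remainder.

\begin{defn}\label{gauge}
A \emph{gauge} is a nonincreasing function $\eps:[1,\infty)\to(0,\infty)$ that tends to zero and satisfies $\eps(x)\le D\eps(x^2)$ for some constant $D$. The noise \emph{has remainder $\eps$} if
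\begin{equation}\label{rem}
R(k)=k^{2H-2}\big(1+O(\eps(k))\big),\qquad k\to\infty.
\end{equation}
\end{defn}

Every noise satisfying Hypothesis~\ref{hyp} has remainder $\eps$ for some gauge (Lemma~\ref{gaugelem}). From now on $h$ is the density of the absolutely continuous part of the spectral measure; a singular part is allowed. Put
$$p=\frac{2}{2H-1}.$$
We consider three nested classes of noises and attach a sequence $S_n$ to each:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cll}
Class & Condition on the noise & $S_n$\\ \hline
I & none & $\sum_{k\le n}\eps(k)^p/k$\\
II & nondeterministic, that is, $\int_{-\pi}^{\pi}\log h>-\infty$ & $\eps(n)^p\log n$\\
III & $\operatorname{ess\,inf}h>0$ & $\eps(n)^p\log\log n$
\end{tabular}
\end{center}

Our upper bounds are achieved without knowledge of $\theta$. With $\hat R_k=\frac1n\sum_{t=1}^{n-k}(X_t-\bar X)(X_{t+k}-\bar X)$ and deterministic real weights $a_t=a_{t,n}$ of sum one, we use
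\begin{equation}\label{est}
\tilde\theta_n=\frac{\hat R_1R(0)-\hat R_0R(1)}{\hat R_0^2+\hat R_0\hat R_2-2\hat R_1^2},\qquad
\tilde\alpha_n=\sum_{t=1}^na_t\,(X_t-\tilde\theta_nX_{t-1}),
\end{equation}
where $\tilde\theta_n=0$ if the denominator vanishes. The main results follow. They hold for every $H\in(\frac12,1)$.

\begin{thm}[Lower bound]\label{T1}
Suppose that the noise has remainder $\eps$ and belongs to one of the three classes, with associated sequence $S_n$. Then there are $c,C>0$ such that
$$e_n\ge c\exp(-CS_n)\qquad\text{for all large }n.$$
\end{thm}

\begin{thm}[Exact constant]\label{T2}
Suppose that the noise has remainder $\eps$ and that one of the following holds:
\begin{enumerate}
\item $h>0$ almost everywhere and $\sum_k\eps(k)^p/k<\infty$;
\item the noise is in Class II and $\eps(n)^p\log n\to0$;
\item the noise is in Class III and $\eps(n)^p\log\log n\to0$.
\end{enumerate}
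Then $e_n\to e_H$. For suitable weights, $n^{1-H}(\tilde\alpha_n-\alpha)\xrightarrow{law}\mathcal N(0,e_H\sigma_1^2)$ for all $(\alpha,\theta)$.
\end{thm}

\begin{thm}[Sharpness]\label{T3}
There are $c_*,C_*>0$, depending only on $H$, with the following property. Fix a gauge $\eps$ and one of the three classes; for Class I assume $S_n\to\infty$. Then some noise of that class has remainder $\eps$ and satisfies
$$e_n\le C_*\exp(-c_*S_n)\qquad\text{for all large }n.$$
Its covariances are positive, and its spectral measure is absolutely continuous with a density that is smooth and positive away from $0$. For suitable weights and all $(\alpha,\theta)$,
$$\frac{\tilde\alpha_n-\alpha}{s_n}\xrightarrow{law}\mathcal N(0,1),\qquad\text{where } s_n^2\le C_*\sigma_1^2n^{2H-2}\exp(-c_*S_n)\text{ for large }n.$$
\end{thm}

Thus Theorem~\ref{T1} is optimal in each class, apart from the values of the constants, which we do not determine.

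\begin{cor}\label{C1}
\leavevmode
\begin{enumerate}
\item Under Hypothesis~\ref{hyp} alone, $v_n=n^{2H-2+o(1)}$. Conversely, let $1\le\omega_n=n^{o(1)}$. For some purely nondeterministic noise satisfying Hypothesis~\ref{hyp} and suitable weights, $\omega_nn^{1-H}(\tilde\alpha_n-\alpha)\to0$ in probability for all $(\alpha,\theta)$.
\item Under Hypothesis~\ref{hyp}, every noise of Class III has $e_n=(\log n)^{o(1)}$. If $\omega_n=(\log n)^{o(1)}$, the noise in (1) can be taken in Class III.
\item Fix a gauge and a class. Then $\liminf e_n>0$ for all noises of this class with remainder $\eps$ if and only if $S_n$ is bounded.
\end{enumerate}
\end{cor}

Next we spell out the thresholds.

\begin{example}
Suppose that $R(k)=k^{2H-2}(1+O((\log k)^{-a}))$ with $a>0$. The rate $n^{1-H}$ is optimal for all such noises if and only if $a>H-\frac12$. It is optimal for all nondeterministic ones if and only if $a\ge H-\frac12$.
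\end{example}

\begin{example}
For a nondeterministic noise,
$$R(k)=k^{2H-2}\big(1+o((\log k)^{1/2-H})\big)\quad\Longrightarrow\quad e_n\to e_H.$$
This follows from Theorem~\ref{T2} and Lemma~\ref{gaugelem}, since a product of gauges is a gauge. If $o$ is replaced by $O$, then $\limsup e_n$ can be smaller than any given positive number: apply Theorem~\ref{T3} to $\eps(x)=A(1+\log x)^{1/2-H}$ with $A$ large. In Class III both statements hold with $\log\log k$ in place of $\log k$.
\end{example}

The noises of Theorem~\ref{T3} are obtained by cutting a deep notch of relative width $\tau_j=\eps(2^j)^{1/(2H-1)}$ into the fractional ARIMA density at each frequency $2^{-j}$. Each notch multiplies the effective sample size by $1+c\tau_j^2$, which explains the exponent $p$. The role of squared relative gap lengths is familiar from potential theory in Denjoy domains \cite{Be,CT,CG}. The effect of deep zeros on Christoffel functions at points off the circle or line is studied in \cite{BKS,Gub}. In the lower bound the difficulty is that \eqref{rem} gives no pointwise information on $h$. We test the spectral measure against $\log(1+|P|^2)$, where $P$ is the optimal filter, and iterate an inequality of Caccioppoli type over dyadic scales.

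Throughout, we write
$$\beta=2-2H,\qquad\gamma=2H-1=1-\beta,\qquad r_j=2^{-j},\qquad\eps_j=\eps(2^j).$$
The letters $c,C$ stand for positive constants that may change between occurrences. They may depend on the noise and the gauge unless we say otherwise, but never on $n$ or on a scale index.

\section{Preliminary}\label{S2}
This section collects the standard facts that we need. Write $R(k)=\int_{-\pi}^\pi e^{ik\lambda}F(\mathrm d\lambda)$. Since $R(0)>0$ and $R(k)\to0$, the measure $F$ has infinite support, and all covariance matrices of $\xi$ are nonsingular. By \eqref{vn},
\begin{equation}\label{chr}
0<v_n=\min\Big\{\int|P(e^{i\lambda})|^2F(\mathrm d\lambda):\ \deg P<n,\ P(1)=1\Big\}\le Cn^{-\beta}.
\end{equation}

\begin{prop}\label{minimax}
Fix $\theta$. Then $\inf_{\alpha^*}\sup_\alpha E(\alpha^*-\alpha)^2=v_n$, where $\alpha^*$ ranges over all estimators, which may depend on $\theta$. Moreover, for every $\alpha^*$ and $\alpha_0$, one of the two values $\alpha=\alpha_0\pm\sqrt{v_n}$ satisfies $\mathbb P(|\alpha^*-\alpha|\ge\sqrt{v_n})>0.15$.
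\end{prop}
\begin{proof}
The sample is equivalent to $X_t-\theta X_{t-1}=\alpha+\xi_t$, $1\le t\le n$. In this Gaussian shift model the best linear unbiased estimator is sufficient and has law $\mathcal N(\alpha,v_n)$. The claims now follow from the minimaxity of a normal observation for its mean and from the Neyman--Pearson lemma.
\end{proof}

Our reference noise is the fractional ARIMA$(0,H-\frac12,0)$ noise, with spectral density and covariance
$$h_0(\lambda)=c_H|2\sin(\lambda/2)|^{-\gamma},\qquad R_0(k)=\frac{\Gamma(k+H-\frac12)}{\Gamma(k+\frac32-H)}=k^{-\beta}\big(1+O(1/k)\big).$$
Here $c_H=(2\Gamma(\beta)\cos(\pi\beta/2))^{-1}$ is also the constant for which the Fourier transform of $c_H|x|^{-\gamma}$ on $\R$ is $|t|^{-\beta}$.

\begin{thm}[Adenstedt \cite{Ad}; see also {\cite[(10)]{TYZ}}]\label{Aden}
For the noise with density $h_0$ we have $e_n\to e_H$.
\end{thm}

\begin{lem}\label{gaugelem}
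Every sequence tending to zero is bounded in absolute value by a gauge. Every gauge satisfies $x^{-\delta}=O(\eps(x))$ for all $\delta>0$. If \eqref{rem} holds and $g=R-R_0$, then for all real $K\ge1$,
\begin{equation}\label{gsum}
\sum_{|k|\le K}|g(k)|\le C_1\eps(K)K^\gamma,\qquad \sum_{|k|>K}\frac{g(k)^2}{|k|}\le C\eps(K)^2K^{-2\beta}.
\end{equation}
\end{lem}
\begin{proof}
Given $\delta_k\to0$, put $\eta(x)=1/x+\sup_{k\ge x}|\delta_k|$. Then $\eps(x)=\sup_{l\ge0}2^{-l}\eta(x^{2^{-l}})$ is a gauge with $D=2$, and $\eps(k)\ge|\delta_k|$. For any gauge, $\eps(2^{2^l})\ge D^{-l}\eps(2)$, so $\eps$ decays no faster than a power of the logarithm. Hence \eqref{rem} gives $|g(k)|\le C\eps(k)k^{-\beta}$ for $k\ge1$, and the second bound in \eqref{gsum} follows. Splitting the first sum at $\sqrt K$ bounds it by $CK^{\gamma/2}+C\eps(\sqrt K)K^\gamma\le C\eps(K)K^\gamma$.
\end{proof}

For $2\pi$-periodic functions put $\widehat w(k)=\frac1{2\pi}\int_{-\pi}^\pi w(x)e^{-ikx}\dif x$, and define $\Lambda$ by $\widehat{\Lambda w}(k)=|k|\widehat w(k)$. For smooth $w$ and any constant $M$,
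\begin{gather}
\Lambda w(x)=\frac1{2\pi}\int_{-\pi}^\pi\frac{2w(x)-w(x+s)-w(x-s)}{|1-e^{is}|^2}\dif s,\label{Lam}\\
\frac1\pi\int_{-\pi}^\pi\log|e^{ix}-e^{it}|\,\big(M-\Lambda w(t)\big)\dif t=w(x)-\widehat w(0).\label{pot}
\end{gather}
For real Lipschitz $u,w$, Douglas' formula states that
\begin{equation}\label{Doug}
\cE(u,w):=\sum_k|k|\widehat u(k)\overline{\widehat w(k)}=\frac1{4\pi^2}\int_{-\pi}^\pi\!\int_{-\pi}^\pi\frac{(u(x)-u(t))(w(x)-w(t))}{|e^{ix}-e^{it}|^2}\dif x\dif t.
\end{equation}
All three identities can be checked on Fourier series. If $u$ is smooth, then $\cE(u,w)=\frac1{2\pi}\int_{-\pi}^\pi w\Lambda u$. We write $\cE(u)=\cE(u,u)$.

\section{Proof of the Lower Bound}\label{S3}
Assume \eqref{rem}. Let $P=P_n$ attain the minimum in \eqref{chr}, and put
$$u(x)=\log\big(1+|P(e^{ix})|^2\big),\qquad x\in\R.$$
This function is smooth, periodic and nonnegative, with $u(0)=\log2$ and $\int u\dif F\le v_n$. For $y,r>0$ define
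$$U(x,y)=ny+\frac1\pi\int_\R\frac{y\,u(t)}{(t-x)^2+y^2}\dif t,\qquad b(r)=\int_\R u(t)\min(r^{-2},t^{-2})\dif t,$$
and set $U(x,0)=u(x)$. For $j\ge0$ put $b_j=b(r_j)$ and $A_j=r_j^{-2}\int_{-r_j}^{r_j}u$. Directly from the definitions,
\begin{equation}\label{Ab}
A_j\le b_j,\qquad 0\le b_{j+1}-b_j\le3A_j.
\end{equation}

\begin{lem}\label{L1}
The function $U(x,y)$ is nondecreasing in $y$, and $\Lambda u\le n$. For every $r>0$,
\begin{equation}\label{point}
\log2\le U(0,r)\le r\,(n+b(r)).
\end{equation}
\end{lem}
\begin{proof}
By the Fej\'er--Riesz theorem, $1+|P(e^{ix})|^2=A\prod_{l=1}^{n-1}|1-z_le^{ix}|^2$ with $A>0$ and $|z_l|<1$. A bounded harmonic function is the Poisson integral of its boundary values, so
$$U(x,y)=ny+\log A+\sum_l\log|1-\zeta_l|^2,\qquad\zeta_l=z_le^{ix-y}.$$
The $y$-derivative of the $l$th summand is $2\operatorname{Re}\frac{\zeta_l}{1-\zeta_l}\ge-1$. Hence $\partial_yU\ge0$. At $y=0$ this reads $n-\Lambda u\ge0$. The first inequality in \eqref{point} follows from monotonicity, and the second from the definition of $U$.
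\end{proof}

Let $\phi_j$ be the even periodic function that equals $1$ on $[0,r_{j+1}]$, equals $0$ on $[r_j,\pi]$, and is linear in between.

\begin{lem}\label{L2}
For all $j\ge0$ we have $\cE(u\phi_j)\le Cr_j^2A_j\,(n+b_j)$.
\end{lem}
\begin{proof}
Write $\phi=\phi_j$ and $r=r_j$. We have the identity
$$\big((u\phi)(x)-(u\phi)(t)\big)^2=\big(u(x)-u(t)\big)\big((u\phi^2)(x)-(u\phi^2)(t)\big)+u(x)u(t)\big(\phi(x)-\phi(t)\big)^2.$$
On $[-\pi,\pi]^2$ the last term vanishes unless $|x|\le r$ or $|t|\le r$. So \eqref{Doug} and symmetry give
$$\cE(u\phi)\le\frac1{2\pi}\int_{-\pi}^\pi u\phi^2\Lambda u+\frac1{2\pi^2}\int_{-r}^ru(x)\int_{-\pi}^\pi u(t)\frac{(\phi(x)-\phi(t))^2}{|e^{ix}-e^{it}|^2}\dif t\dif x.$$
The first term is at most $nr^2A_j$, because $u\ge0$ and $\Lambda u\le n$. The quotient in the second term is at most $Cr^{-2}$ everywhere, and at most $Ct^{-2}$ when $|t|\ge2r$. Hence the inner integral is at most $Cb_j$.
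\end{proof}

The next proposition is the main step.

\begin{prop}\label{P1}
There are $j_*\ge1$ and $C$ such that for all $n$ and all $J\ge m\ge j_*$,
\begin{equation}\label{gron}
n+b_J\le\big(n+7b_m+Cv_n2^{J(1+\beta)}\big)\exp\Big(C\sum_{j=m}^{J-1}\eps_j^p\Big).
\end{equation}
\end{prop}
\begin{proof}
Put $I=\int_{-\pi}^\pi u\phi_j$. The Lipschitz function $u\phi_j$ has an absolutely convergent Fourier series, and $h_0\ge c_Hr_j^{-\gamma}$ on $[-r_j,r_j]$. Therefore
$$c_Hr_j^{-\gamma}I\le\int_{-\pi}^\pi u\phi_jh_0=\int u\phi_j\dif F-\sum_k\widehat{u\phi_j}(k)g(k).$$
Let $K\ge2^j$. For $|k|\le K$ we use $|\widehat{u\phi_j}(k)|\le I$, and for $|k|>K$ the Cauchy--Schwarz inequality. By \eqref{gsum},
$$c_Hr_j^{-\gamma}I\le v_n+C_1\eps_jK^\gamma I+C\eps_jK^{-\beta}\cE(u\phi_j)^{1/2}.$$
Choose $j_*\ge1$ with $2C_1\eps_{j_*}\le c_H$. For $j\ge j_*$ take $K=2^j(c_H/(2C_1\eps_j))^{1/\gamma}$. The second term on the right is then half of the left side. Also $\eps_jK^{-\beta}=Cr_j^\beta\eps_j^{1/\gamma}$, because $1+\beta/\gamma=1/\gamma$. Since $I\ge r_j^2A_{j+1}/4$, Lemma~\ref{L2} yields
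$$r_j^{1+\beta}A_{j+1}\le Cv_n+Cr_j^{1+\beta}\eps_j^{1/\gamma}\sqrt{A_j(n+b_j)}.$$
As $p=2/\gamma$, it follows that
$$A_{j+1}\le\tfrac12A_j+Cv_n2^{j(1+\beta)}+C\eps_j^p(n+b_j).$$
Summing over $m\le j<J$, we get
$$\sum_{j=m}^{J-1}A_j\le2A_m+Cv_n2^{J(1+\beta)}+C\sum_{j=m}^{J-1}\eps_j^p(n+b_j).$$
By \eqref{Ab},
$$n+b_J\le\big(n+7b_m+Cv_n2^{J(1+\beta)}\big)+C\sum_{j=m}^{J-1}\eps_j^p(n+b_j).$$
The term in brackets increases with $J$, so the discrete Gronwall inequality gives \eqref{gron}.
\end{proof}

The three classes differ only in the scale at which the iteration can be started.

\begin{lem}\label{L3}
Uniformly in $0<r\le1$:
\begin{enumerate}
\item $b(r)\le Cnr^{-2}$, and $b(r)\le o(n)r^{-2}$ if $h>0$ almost everywhere;
\item in Class II, $b(r)\le Cr^{-2}$;
\item in Class III, $b(r)\le4r^{-1}\log n+Cn^{-1-\beta}r^{-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Any nonnegative periodic $q$ satisfies $\int_\R q(t)\min(r^{-2},t^{-2})\dif t\le Cr^{-2}\,\widehat q(0)$. So in (1) and (2) it suffices to bound $\bar u=\widehat u(0)$.

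(1) Lemma~\ref{L1} gives $\cE(u)\le n\bar u$. Since $\sum_{k\ne0}R(k)^2/|k|<\infty$,
$$R(0)\bar u=\int u\dif F-\sum_{k\ne0}\widehat u(k)R(k)\le v_n+C\sqrt{n\bar u}.$$
Hence $\bar u\le Cn$, and $\int_{-\pi}^\pi u^2\le2\pi(\bar u^2+\cE(u))\le Cn^2$. For any $\delta>0$, splitting according to whether $h\ge\delta$ gives
$$2\pi\bar u\le v_n/\delta+Cn\,|\{h<\delta\}|^{1/2}.$$
If $h>0$ almost everywhere, this shows that $\bar u=o(n)$.

(2) Integrate $u\le\log^+(1/h)+\log(1+h|P|^2)\le\log^+(1/h)+h|P|^2$.

(3) Use $u\le\log n+|P|^2/n$ and $\int_{-\pi}^\pi|P(e^{ix})|^2\dif x\le Cv_n\le Cn^{-\beta}$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{T1}.} Let $n$ be large. In Classes I, II and III respectively, take
\begin{equation}\label{mchoice}
m=j_*,\qquad m=\lfloor\tfrac13\log_2n\rfloor,\qquad m=\lfloor\log_2(n/\log^2n)\rfloor.
\end{equation}
By Lemma~\ref{L3}, $b_m=O(n)$ in Class I and $b_m=o(n)$ in Classes II and III. Put $L=n2^{-m}$, which tends to infinity, and
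$$\Sigma=\sum_{m\le j\le\log_2(nL)}\eps_j^p.$$
This sum has at most $2\log_2L+1$ terms and $\eps_j\to0$, so $\Sigma=o(\log L)$.

We also have $\Sigma\le CS_n$. In Classes II and III this holds because $\eps_m\le D^2\eps(n)$. In Class I, monotonicity gives $\Sigma\le3\sum_{1\le j\le\log_2n}\eps_j^p\le6S_n$.

By \eqref{point} and \eqref{gron}, there is $C_2\ge1$ such that
$$\log2\le C_2e^{C_2\Sigma}\big(n2^{-J}+v_n2^{J\beta}\big),\qquad m\le J\le\log_2(nL).$$
Take the least $J$ with $2^J\ge4C_2ne^{C_2\Sigma}$. It lies in the stated range for large $n$, since $\Sigma=o(\log L)$. The first term on the right then contributes at most $\frac14$. Hence $v_n\ge cn^{-\beta}e^{-2C_2\Sigma}$, which proves the theorem. \qed

\medskip
By Lemma~\ref{gaugelem}, the Class I bound applies to every noise satisfying Hypothesis~\ref{hyp}, with $S_n=o(\log n)$. Together with \eqref{chr} this gives
\begin{equation}\label{expo}
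v_n=n^{-\beta+o(1)}.
\end{equation}
We use \eqref{expo} to show that estimating $\theta$ in \eqref{est} costs nothing.

\begin{prop}\label{plug}
Assume Hypothesis~\ref{hyp}. Let the weights in \eqref{est} be such that $s_n^2=\Var(\sum_ta_t\xi_t)$ and $\sum_ta_t\theta^{t-1}$ are bounded in $n$. Then $(\tilde\alpha_n-\alpha)/s_n\xrightarrow{law}\mathcal N(0,1)$.
\end{prop}
\begin{proof}
Put $\mu=\alpha/(1-\theta)$ and $Y_t=\sum_{l\ge0}\theta^l\xi_{t-l}$, so that $X_t=\mu+Y_t-\theta^t(\mu+Y_0)$. The covariance of $Y$ satisfies $R_Y(k)=O(|k|^{-\beta})$. Fix $\beta'$ with $\beta<\beta'<\min(1,2\beta)$. For $k=0,1,2$, Wick's formula gives
$$\Var\Big(\frac1n\sum_{t\le n-k}Y_tY_{t+k}\Big)\le\frac Cn\sum_{l=1}^nl^{-2\beta}=O(n^{-\beta'}).$$
Centering changes $\hat R_k$ by $O_P(n^{-\beta})$, and the transient and edge terms change it by $O_P(1/n)$. Thus $\hat R_k=R_Y(k)+O_P(n^{-\beta'/2})$.

From $\xi_t=Y_t-\theta Y_{t-1}$ we get $R(k)=(1+\theta^2)R_Y(k)-\theta(R_Y(k-1)+R_Y(k+1))$. Taking $k=0,1$,
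$$R_Y(1)R(0)-R_Y(0)R(1)=\theta\big[R_Y(0)^2+R_Y(0)R_Y(2)-2R_Y(1)^2\big].$$
The bracket is half the determinant of the covariance matrix of $(Y_0,Y_{-1}+Y_1)$. It is positive, since the spectral measure of $Y$ has infinite support. Hence $\tilde\theta_n-\theta=O_P(n^{-\beta'/2})$. This is $o_P(s_n)$, by $s_n^2\ge v_n$ and \eqref{expo}. Finally,
$$\tilde\alpha_n-\alpha=\sum_ta_t\xi_t+(\theta-\tilde\theta_n)\Big(\mu+\sum_ta_tY_{t-1}-(\mu+Y_0)\sum_ta_t\theta^{t-1}\Big).$$
The first sum has law $\mathcal N(0,s_n^2)$. The last factor is $O_P(1)$, because $\|\sum_ta_tY_{t-1}\|_2\le s_n/(1-\theta)$.
\end{proof}

\begin{remark}
Suppose that $f'>0$ on $(0,1)$, as is the case when all covariances are positive. The bound on $\hat R_0$ gives $\hat\theta_n-\theta=o_P(n^{H-1})$, and $(1-\theta)\bar X=\alpha+\frac1n\sum_{t\le n}\xi_t-\theta X_n/n$. So \eqref{LuCLT} holds for all $H\in(\frac12,1)$. In particular, it holds for the noises of Theorem~\ref{T3}.
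\end{remark}

\section{The Exact Constant}\label{S4}
For $\psi\in C_c^\infty(\R)$ write $\tilde\psi(z)=\int\psi(s)e^{isz}\dif s$ and
\begin{equation}\label{W}
W(\psi)=\iint\frac{\psi(s)\overline{\psi(t)}}{|s-t|^{\beta}}\dif s\dif t=c_H\int_\R|\tilde\psi(x)|^2|x|^{-\gamma}\dif x.
\end{equation}
Let $\kappa$ be the infimum of $W(\psi)$ over smooth $\psi$ supported in $[0,1]$ with $\int\psi=1$. Real $\psi$ suffice. For an interval of length $a$ the infimum is $a^{-\beta}\kappa$. We will pass to a scaling limit of the optimal filters. Arguments of this kind with entire functions of exponential type are standard for Christoffel functions; compare \cite{Lub}.

\medskip
\noindent\emph{Proof of Theorem~\ref{T2}.} We show that $n^\beta v_n\to\kappa$ under each of the three conditions. The reference noise satisfies them, so Theorem~\ref{Aden} then identifies $\kappa=e_H\sigma_1^2$.

\smallskip
\emph{Step 1: the upper bound.} For real $\psi$ as in the definition of $\kappa$, take $a_t=\psi(t/n)/\sum_{s=1}^n\psi(s/n)$. Then $n^\beta\Var(\sum a_t\xi_t)\to W(\psi)$. Indeed, the pairs with $|s-t|\le\delta n$ contribute $O(\delta^\gamma)+o(1)$, and the others form a Riemann sum. Letting $\psi$ run slowly enough through a minimizing sequence, we obtain weights with $\max_t|a_t|\le1$ and $n^\beta s_n^2\to\kappa$. So $\limsup n^\beta v_n\le\kappa$, and Proposition~\ref{plug} gives $n^{1-H}(\tilde\alpha_n-\alpha)\xrightarrow{law}\mathcal N(0,\kappa)$.

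\smallskip
\emph{Step 2: growth of $U$.} There is $m=m(n)\ge j_*$ with
$$2^m=o(n),\qquad b_m=o(n),\qquad\sum_{m\le j\le\log_2n}\eps_j^p\to0.$$
Under (2) or (3), take $m$ from \eqref{mchoice}. Under (1), let $m\to\infty$ slowly and use Lemma~\ref{L3}(1). Fix $y\ge1$ and let $J$ be the least integer with $r_J\le y/n$. Then $b(y/n)\le b_J$ and $v_n2^{J(1+\beta)}\le Cny^{-1-\beta}$. By \eqref{point} and \eqref{gron},
\begin{equation}\label{type}
\limsup_{n\to\infty}U(0,y/n)\le y+C,\qquad y\ge1,
\end{equation}
with $C$ independent of $y$.

\smallskip
\emph{Step 3: the limit function.} Put $G_n(z)=e^{-i(n-1)z/(2n)}P(e^{iz/n})$. Then
$$2\log|G_n(x+iy)|\le U(x/n,|y|/n).$$
For $y\ge0$ this follows from the subharmonicity of $\log|P|^2$, whose boundary values are at most $u$. For $y<0$ apply the same argument to the reversed polynomial $z^{n-1}\overline{P(1/\bar z)}$. If $|x|,|y|\le r$, then Lemma~\ref{L1} and a comparison of Poisson kernels give
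$$U(x/n,|y|/n)\le U(x/n,r/n)\le3U(0,r/n).$$
By \eqref{type}, $(G_n)$ is a normal family. Choose a subsequence along which $n^\beta v_n$ tends to its lower limit and $G_n\to G$ locally uniformly. Then $G$ is entire, and
$$G(0)=1,\qquad|G(z)|\le Ce^{3|z|/2},\qquad|G(iy)|\le Ce^{|y|/2}.$$

The measures $F_n(B)=n^\beta F(B/n)$ converge vaguely to $c_H|x|^{-\gamma}\dif x$. This is clear for the reference noise. In general, for $\varphi\in C_c^\infty(\R)$ and large $n$, the integral $\int\varphi\dif F_n$ differs from that of the reference noise by at most
$$Cn^{\beta-1}\sum_k|g(k)|(1+|k|/n)^{-2},$$
which tends to zero because $g(k)=o(|k|^{-\beta})$. Since $n^\beta v_n=\int|G_n|^2\dif F_n$, we obtain
\begin{equation}\label{fatou}
c_H\int_\R|G(x)|^2|x|^{-\gamma}\dif x\le\liminf n^\beta v_n<\infty.
\end{equation}

\smallskip
\emph{Step 4: conclusion.} The entire function $Q(z)=(G(z)-1)/z$ has exponential type and lies in $L^2(\R)$ by \eqref{fatou}. By the Paley--Wiener theorem it is bounded on $\R$. Apply the Phragm\'en--Lindel\"of principle to $Q(z)e^{iz/2}$ in the two upper quadrants, and to $Q(z)e^{-iz/2}$ in the two lower ones. This gives
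$$|G(z)|\le C(1+|z|)e^{|\operatorname{Im}z|/2}.$$
Let $\varphi$ be a smooth probability density supported in $[-\delta,\delta]$. By the Paley--Wiener--Schwartz theorem, $G\tilde\varphi=\tilde\psi$ for a smooth $\psi$ supported in $[-\frac12-\delta,\frac12+\delta]$, and $\int\psi=1$. Since $|\tilde\varphi|\le1$ on $\R$, \eqref{W} and \eqref{fatou} give
$$(1+2\delta)^{-\beta}\kappa\le W(\psi)\le\liminf n^\beta v_n.$$
Letting $\delta\to0$ completes the proof. \qed

\section{Noises with a Faster Rate}\label{S5}
We first turn a potential into a filter. Placing zeros at the quantiles of a measure is a classical device; see \cite{To}.

\begin{lem}\label{disc}
Let $M\ge4$ be an integer and $N\ge3\pi$. Let $w\ge0$ be smooth, even and periodic, with $w(0)=0$. Suppose that $\rho=M-\Lambda w$ satisfies $0<\rho\le C_3N$ everywhere and $\rho\ge N$ on $[0,3\pi/N]$. Then there is a real cosine polynomial $T$ of degree at most $M$ with
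$$T(0)=1,\qquad|T(x)|\le\frac{Ce^{w(x)}}{(1+N|x|)^2}\quad(|x|\le\pi),$$
where $C$ depends only on $C_3$.
\end{lem}
\begin{proof}
The measure $\mathrm d\nu=\rho\dif t/\pi$ on $[0,\pi]$ has mass $M$. Define $0=t_0<\dots<t_M=\pi$ by $\nu([0,t_l])=l$. Then
\begin{equation}\label{nodes}
t_3\le3\pi/N\le1,\qquad t_3-t_2\ge\pi/(C_3N).
\end{equation}
Put
$$T(x)=\prod_{l=3}^M\Big(1-\frac{\sin^2(x/2)}{\sin^2(t_l/2)}\Big),\qquad q_x(t)=\log\Big|1-\frac{\sin^2(x/2)}{\sin^2(t/2)}\Big|.$$
For $0\le x\le t_3$ we have $|T(x)|\le1$ and $Nx\le3\pi$, so the bound holds there. By continuity it remains to treat $t_s<x<t_{s+1}$ with $3\le s<M$.

We have $e^{q_x(t)}=|e^{ix}-e^{it}||e^{ix}-e^{-it}|/|1-e^{it}|^2$. So \eqref{pot} gives $\int q_x\dif\nu=w(x)-w(0)=w(x)$. The function $q_x$ decreases on $(0,x)$, and it increases and is negative on $(x,\pi]$. Hence $q_x(t_l)\le\int_{t_{l-1}}^{t_l}q_x\dif\nu$ for $1\le l\le s$, and $q_x(t_l)\le\int_{t_l}^{t_{l+1}}q_x\dif\nu$ for $s<l<M$, while $q_x(t_M)\le0$. Therefore
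\begin{equation}\label{sumq}
\sum_{l=1}^Mq_x(t_l)\le w(x)-\int_{t_s}^{t_{s+1}}q_x\dif\nu.
\end{equation}
For $x,t\in[0,\pi]$ we have $\sin\frac{t+x}2\ge|\sin\frac{t-x}2|\ge|t-x|/\pi$. Thus
$$e^{-q_x(t)}=\frac{\sin^2\frac t2}{|\sin\frac{t-x}2|\sin\frac{t+x}2}\le\frac{\pi^2t^2}{4(t-x)^2}\le\frac{\pi^2}4(1+Nx)^2\max\Big(1,\frac1{N^2(t-x)^2}\Big).$$
The interval $[t_s,t_{s+1}]$ has $\nu$-mass one, and $\nu$ has density at most $C_3N$. So the right side of \eqref{sumq} is at most $w(x)+2\log(1+Nx)+C$.

Finally let $l\in\{1,2\}$. Since $x\ge t_3$, \eqref{nodes} gives $\sin^2(t_l/2)\le(1-c)\sin^2(x/2)$ and $Nx\ge c$. Hence
$$e^{q_x(t_l)}\ge c\,\frac{\sin^2(x/2)}{\sin^2(t_l/2)}\ge c(1+Nx)^2.$$
Removing these two terms from \eqref{sumq} proves the lemma.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{T3}.} Put
$$\tau_j=\eps_j^{1/\gamma},\qquad\ell_j=\tau_jr_j,$$
so that $\tau_j^2=\eps_j^p$ and $\ell_{j+1}\le\ell_j/2$.

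\smallskip
\emph{Step 1: scales and depths.} For large $n$ let $M=\lfloor n/4\rfloor$, and let $J$ be the largest integer with $r_J\ge3\pi/M$. Then $0\le\log_2n-J\le C$. We choose integers $m=m(n)\to\infty$, and numbers $\Delta_j\ge0$ that do not depend on $n$, such that for large $n$
\begin{equation}\label{choice}
\sum_{j=m}^{J-1}\tau_j^2\ge\tfrac14S_n,\qquad\Delta_j\ge nr_m\quad\text{for all }j\ge m.
\end{equation}
\begin{itemize}
\item In Class I we have $\sum_{0\le j\le\log_2n}\tau_j^2\ge S_n\to\infty$. Let $m(n)\to\infty$ slowly enough for the first inequality to hold. Put $\Delta_j=\max\{n:m(n)\le j\}$, with $\max\emptyset=0$.
\item In Class II take $m=\lceil\frac23\log_2n\rceil$ and $\Delta_j=2^{j/2}$.
\item In Class III take $m=\lceil\log_2(n/\sqrt{\log n})\rceil$ and $\Delta_j=\sqrt j$.
\end{itemize}
In the last two cases, the first inequality in \eqref{choice} follows from $\tau_j^2\ge\eps(n)^p$ for $j\le J$. The second follows from $nr_m\le n^{1/3}\le2^{m/2}$ and from $nr_m\le\sqrt{\log n}\le\sqrt m$, respectively.

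\smallskip
\emph{Step 2: the noise.} Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $j_0\ge1$ be large, with $\tau_{j_0}\le\frac1{16}$. On $[-\pi,\pi]$ define
$$\chi_j(\lambda)=\chi\Big(\frac{|\lambda|-r_j}{\ell_j}\Big),\qquad h=h_0\Big(1-\sum_{j\ge j_0}(1-e^{-\Delta_j})\chi_j\Big).$$
The function $\chi_j$ is supported in $B_j=\{\frac34r_j<|\lambda|<\frac54r_j\}$, and these sets are disjoint. So $h$ is even, $0<h\le h_0$, and $h$ is smooth away from $0$. Let $\xi$ be the Gaussian noise with spectral density $h$.

With the choice made for Class II, $\int\log(h_0/h)\le8\sum_j\ell_j2^{j/2}<\infty$. With the choice made for Class III, $h\ge c2^{j\gamma}e^{-\sqrt j}$ on $B_j$, so $h$ is bounded below. Thus $\xi$ lies in the required class.

The function $h_0\chi_j$ has integral at most $Cr_j^{-\gamma}\ell_j$ and total variation at most $Cr_j^{-\gamma}$. Also $r_j^{-\gamma}=\eps_j\ell_j^{-\gamma}$. Hence, for $k\ge1$,
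$$|R(k)-R_0(k)|\le C\sum_{j\ge j_0}\eps_j\,\ell_j^{-\gamma}\min(\ell_j,1/k),\qquad\sum_j\ell_j^{-\gamma}\min(\ell_j,1/k)\le Ck^{-\beta}.$$
The second bound comes from summing geometric series on either side of $\ell_j=1/k$, and both constants depend only on $H$. In particular $|R(k)-R_0(k)|\le C\eps_{j_0}k^{-\beta}$, and we fix $j_0$ so large that all $R(k)$ are positive.

The terms with $2^j\ge\sqrt k$ have $\eps_j\le D\eps(k)$ and contribute $O(\eps(k)k^{-\beta})$. The others contribute at most
$$\frac Ck\sum_{2^j<\sqrt k}2^{j\gamma}\le Ck^{-\beta-\gamma/2}=O(\eps(k)k^{-\beta}).$$
So $\xi$ has remainder $\eps$.

\smallskip
\emph{Step 3: the potential.} For $j\ge j_0$ put $w_j(\lambda)=\ell_j\chi(2(|\lambda|-r_j)/\ell_j)$, extended periodically. On its support, $h=e^{-\Delta_j}h_0$. There is an absolute constant $C_0\ge1$ such that on $[-\pi,\pi]$
\begin{equation}\label{wj}
\begin{gathered}
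|\Lambda w_j|\le C_0\ \text{ everywhere},\qquad0\le-\Lambda w_j\le C_0\tau_j^2\ \text{ outside }B_j,\\
-\Lambda w_j(\lambda)\ge\tau_j^2/C_0\ \text{ for }|\lambda|\le\tfrac34r_j.
\end{gathered}
\end{equation}
The first bound holds because the numerator in \eqref{Lam} is at most $C\min(\ell_j,s^2/\ell_j)$ in absolute value. For $\lambda\notin B_j$, formula \eqref{Lam} becomes
$$-\Lambda w_j(\lambda)=\frac1\pi\int_{-\pi}^\pi\frac{w_j(t)}{|e^{i\lambda}-e^{it}|^2}\dif t,\qquad\text{and}\qquad2\ell_j^2\le\int_{-\pi}^\pi w_j\le4\ell_j^2.$$
For $t$ in the support of $w_j$, the distance $|e^{i\lambda}-e^{it}|$ is at least $cr_j$, and it is at most $2r_j$ if $|\lambda|\le\frac34r_j$. This proves the other two bounds.

Let $n$ be so large that $j_0\le m<J$. Define
$$N_m=M,\quad N_{j+1}=N_j\Big(1+\frac{\tau_j^2}{2C_0^2}\Big),\quad N=N_J,\qquad w=\frac1{2C_0}\sum_{j=m}^{J-1}N_jw_j,\quad\rho=M-\Lambda w.$$
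We check the assumptions of Lemma~\ref{disc} using \eqref{wj}. If $m\le l<J$, then $B_l\subset[-\frac34r_j,\frac34r_j]$ for all $j<l$. So on $B_l$,
$$\rho\ge M+\sum_{j=m}^{l-1}(N_{j+1}-N_j)-\frac{N_l}2=\frac{N_l}2>0.$$
Outside these sets, $\rho\ge M$. On $[0,r_J]$, which contains $[0,3\pi/N]$, the same telescoping gives $\rho\ge N$. Everywhere,
$$\rho\le M+\frac N2+\frac12\sum_{j=m}^{J-1}N_j\tau_j^2\le(2+C_0^2)N.$$
Thus Lemma~\ref{disc} applies with an absolute constant $C_3$. Let $T$ be the polynomial that it provides.

\smallskip
\emph{Step 4: the estimator.} Since $N_{j+1}\le2N_j$, on the support of $w_j$ with $m\le j<J$ we have
$$2w\le2N_jr_j\le2Mr_m\le nr_m\le\Delta_j.$$
Hence $e^{2w}h\le h_0$ everywhere, and $\max w=o(n)$. Define $a_t=\widehat T(t-n+M)$ for $1\le t\le n$. These weights are real, have sum $T(0)=1$, and vanish for $t<n/2$. Their variance is
$$s_n^2=\int_{-\pi}^\pi T^2h\le C\int_{-\pi}^\pi\frac{h_0(\lambda)}{(1+N|\lambda|)^4}\dif\lambda\le CN^{-\beta},$$
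where $C$ depends only on $H$. By \eqref{choice} and the inequality $1+x\ge e^{x/2}$ on $[0,1]$, we have $N\ge M\exp(S_n/(16C_0^2))$. This proves the bounds on $s_n^2$ and on $e_n$, with $c_*=\beta/(16C_0^2)$ and with $C_*$ depending only on $H$.

Lastly, $|a_t|\le\max|T|\le e^{o(n)}$. For every $\theta\in(0,1)$ it follows that $\sum_t|a_t|\theta^{t-1}\le ne^{o(n)}\theta^{n/2-1}\to0$. Proposition~\ref{plug} now gives the asymptotic normality of $\tilde\alpha_n$. \qed

\medskip
\noindent\emph{Proof of Corollary~\ref{C1}.} (1) The first claim is \eqref{expo}. For the second, we may enlarge $\omega_n$ so that $\omega_n\to\infty$. By Lemma~\ref{gaugelem} there is a gauge with $\eps(n)^{2p}\ge\log\omega_n/\log n$ for large $n$. In Class II we then have $S_n/\log\omega_n\ge\eps(n)^{-p}\to\infty$. So Theorem~\ref{T3} gives $\omega_nn^{1-H}s_n\to0$. The noise is purely nondeterministic, because it lies in Class II and its spectral measure is absolutely continuous.

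(2) In Class III we have $S_n=o(\log\log n)$, so the first claim follows from Theorem~\ref{T1}. For the second, repeat the argument of (1) with $\log\log n$ in place of $\log n$.

(3) If $S_n$ is bounded, apply Theorem~\ref{T1}. If it is unbounded, apply Theorem~\ref{T3}; in Class I the sequence $S_n$ is increasing, so it then tends to infinity. \qed

\end{document}
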